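# Approximating the Distance to Ill-Posedness in Euclidean Norms: A Factor of Order $\sqrt\vartheta$ for Cones with a $\vartheta$-Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the conic linear system
$$P:\quad b-Ax\in C_Y,\quad x\in C_X,$$
with data $d=(A,b)$ and distance to ill-posedness $\rho(d)>0$, and suppose it is known whether $P$ is consistent. Freund and Vera approximated $\rho(d)$ by the values of mathematical programs. Their factors depend on the widths of the cones, and for a consistent system of equations over a cone their programs are nonconvex.

Suppose that the norms are Euclidean and that the cones have self-concordant barriers whose parameters sum to $O(\vartheta)$. We show that any local minimizer of one potential function specifies two convex programs whose values determine $\rho(d)$ to within a factor $O(\sqrt\vartheta)$. The factor does not otherwise depend on the dimensions or the cones, and it improves on the order $\vartheta$ given by the classical ellipsoid at the analytic center. Given barrier oracles and interior points of the cones, a deterministic algorithm attains this order, with an iteration count logarithmic in the condition measure. For linear, second-order and semidefinite cones, a single semidefinite program attains it. When the cones are accessible only through barrier oracles and the dimension is large, the order $\sqrt\vartheta$ is optimal for polynomially many oracle calls.

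**Keywords:** condition measure, conic linear system, self-concordant barrier, norm maximization

## 1 Introduction

Let $X$ and $Y$ be normed spaces of dimensions $n$ and $m$. Let $C_X\subset X$ and $C_Y\subsetneq Y$ be closed convex cones. We study the system
$$P:\qquad b-Ax\in C_Y,\qquad x\in C_X.$$
Its data $d=(A,b)$ carry the norm $\|d\|=\max\{\|A\|,\|b\|\}$, and $\mathcal F$ denotes the set of consistent data. Renegar's *distance to ill-posedness* $\rho(d)$ is the infimum of the sizes of the perturbations that change the status of $P$ [14]. The *condition measure* is $\mathcal C(d)=\|d\|/\rho(d)\ge1$.

The main theorems of Freund and Vera [6, Theorems 5.1–5.6] approximate $\rho(d)$ by mathematical programs and derive bounds on inscribed balls. Our subject is the approximation statements. Their convex programs lose a factor $1/\beta^*$ when $P$ is consistent and $1/\beta$ when it is not. Here $\beta^*$ and $\beta$ measure how nearly linear the norm is on $C_Y^*$ and on $C_X$, and either can be arbitrarily small.

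These convex programs also need $C_Y$, respectively $C_X$, to be regular, that is, pointed with nonempty interior. They therefore do not cover a consistent system in the standard form $Ax=b$, $x\in C_X$. For that system the programs of [6] are nonconvex. They split into $2m$ convex programs when $Y$ has the $\ell_1$ norm, and passing from that norm to the Euclidean norm costs a factor $\sqrt m$.

Freund and Vera later showed that estimating $\rho(d)$ is hard for one choice of norms and easy for suitably chosen ones [7]. For the standard form with Euclidean norms and a general cone, we know of two further guarantees.

- Peña [13] estimates $\rho(d)$ using the barrier Hessian at an analytic center. For a barrier with parameter $\vartheta$, the ellipsoid at the center rounds a convex set with a ratio of order $\vartheta$ [12]. The recent width estimates in [17] have the same order.
- The randomized algorithm of Brieden et al. [4] approximates Euclidean radii of general convex bodies, and gives a factor $O(\sqrt{m/\ln m})$.

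The purpose of this paper is to obtain the factor $O(\sqrt\vartheta)$ for arbitrary closed convex cones with barriers, for consistent and inconsistent systems alike. For consistent standard-form systems with Euclidean norms, the orders compare as follows.

| $C_X$ | best earlier factor known to us | this paper |
|---|---|---|
| any cone with a $\vartheta$-barrier | $\min\{\vartheta,\sqrt{m/\ln m}\}$ | $\sqrt\vartheta$ |
| $k\times k$ semidefinite cone, $m\asymp k^2$ | $k/\sqrt{\ln k}$ | $\sqrt k$ |
| $N$ second-order cones, $m\ge N^3$ | $N$ | $\sqrt N$ |

The gain occurs when $\vartheta$ is small compared with $m$. There is none for standard-form linear programs with the logarithmic barrier.

The idea is to leave the analytic center. We minimize the barrier minus $\vartheta$ times the logarithm of the norm that we want to maximize. At a local minimizer, the second-order condition compares this norm with the barrier Hessian. The first-order condition then bounds the Hessian norm of every feasible point by a single linear function, which can be optimized.

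The potential is of Karmarkar's type. Barrier methods that approach second-order points of nonconvex programs are due to Ye [16] and, for general cones, to He and Lu [9]. Second-order points are known to give global guarantees for low-rank semidefinite programming; see [5]. Inscribed ellipsoids were used for global quadratic approximation in [8]. Logarithmic factors are available for certain centrally symmetric sets [10], but our sets need not be symmetric. Our semidefinite program uses Anstreicher's Kronecker product constraints [1]. Our lower bound adapts the hidden-direction argument of [4] to barrier oracles.

Section 2 collects preliminaries. Section 3 gives the programs that approximate $\rho(d)$. Section 4 gives the algorithm and the lower bound. Section 5 applies the results to the three cases of [6].

## 2 Preliminaries and Notation

Dual spaces, cones and norms are marked by $*$. Our upper bounds extend beyond Euclidean norms to the following class.

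**Definition 2.1** *A norm is $\kappa$-convex, where $\kappa\ge1$, if for all $y$ and $\Delta$,*
$$\tfrac12\left(\|y+\Delta\|^2+\|y-\Delta\|^2\right)\ge\|y\|^2+\|\Delta\|^2/\kappa^2 .$$

Euclidean norms are 1-convex. For $1<q\le2$, the $\ell_q$ and Schatten $q$-norms are $(q-1)^{-1/2}$-convex [3].

We say that $v$ *norms* $y$ if $\|v\|_*=1$ and $v^Ty=\|y\|$. For such a $v$ and a $\kappa$-convex norm,
$$\|y+\Delta\|^2\ge\|y\|^2+2\|y\|\,v^T\Delta+\|\Delta\|^2/\kappa^2. \tag{2.1}$$
Indeed, the function $s\mapsto\|y+s\Delta\|^2-s^2\|\Delta\|^2/\kappa^2$ is continuous and midpoint convex. Its right derivative at $0$ is at least $2\|y\|v^T\Delta$.

A *$\vartheta$-barrier* for a regular cone $C$ is a self-concordant barrier $F$ on $\operatorname{int}C$ with $F(sz)=F(z)-\vartheta\ln s$ for $s>0$. For a general closed convex cone, we work in its span and let $F$ be constant along its lineality space. A subspace has $F=0$ and $\vartheta=0$. The conjugate of $F$ is a $\vartheta$-barrier for $C^*$.

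Write $\|h\|_z^2=h^T\nabla^2F(z)h$. This is a norm when $C$ is regular. We use four standard facts from [12, Chapter 2] and [15, Chapter 2].

**(B1)** $\nabla F(z)^Tz=-\vartheta$ and $\nabla^2F(z)z=-\nabla F(z)$.

**(B2)** If $z'\in C$, then $\|z'\|_z\le-\nabla F(z)^Tz'$ and $F(z+z')\le F(z)$.

**(B3)** Let $f$ be self-concordant and tend to infinity at the boundary of its domain. If $h^T\nabla^2f(z)h=1$, then $z+h/2$ lies in the domain, and
$$f(z+h/2)\le f(z)+\tfrac12\nabla f(z)^Th+\tfrac15 .$$
Here $1/5$ bounds the usual remainder $\ln2-1/2$.

**(B4)** Let $G$ be a compact convex set with a barrier of parameter $\vartheta$. Suppose that $z_0+s(z_0-G)\subset G$, where $z_0\in G$ and $s>0$. Starting at $z_0$, path following maximizes a linear function on $G$, to within a quarter of its range, in $O(\sqrt\vartheta\ln(2\vartheta/s))$ Newton steps.

The next formulas go back to Renegar [14] and appear in [6] as the programs $P_j$ and $P_k$. We include the short proof.

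**Lemma 2.1** *If $d\in\mathcal F$, then*
$$\rho(d)=\inf\left\{\max\{\|A^Ty-q\|_*,\,b^Ty\}:\ y\in C_Y^*,\ q\in C_X^*,\ \|y\|_*=1\right\}.$$
*If $d\notin\mathcal F$, then*
$$\rho(d)=\inf\left\{\|br-Ax-w\|:\ x\in C_X,\ r\ge0,\ w\in C_Y,\ \|x\|+r=1\right\}.$$

**Proof:** Let $d\in\mathcal F$. If $\bar d\notin\mathcal F$, separation gives a unit vector $y\in C_Y^*$ with $q=\bar A^Ty\in C_X^*$ and $\bar b^Ty\le0$. This pair has value at most $\|d-\bar d\|$.

Conversely, let $(y,q)$ have value $\alpha$, let $v$ norm $y$, and let $\epsilon>0$. Put $\bar A=A-v(A^Ty-q)^T$ and $\bar b=b-(\alpha+\epsilon)v$. Then $\bar A^Ty=q$ and $\bar b^Ty<0$. Thus $\bar d\notin\mathcal F$, and $\|d-\bar d\|\le\alpha+\epsilon$.

Now let $d\notin\mathcal F$. If $\bar d\in\mathcal F$, scaling a solution gives an admissible triple with $\bar br-\bar Ax=w$. Its value is at most $\|d-\bar d\|$.

Conversely, take an admissible triple, where by continuity we may assume $r>0$. Let $e=br-Ax-w$, and let $u$ norm $x$. Then $x/r$ solves the system with data $(A+eu^T,\,b-e)$, which lie at distance $\|e\|$ from $d$. ∎

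## 3 Characterization Results for $\rho(d)$

From now on $\rho(d)>0$. For each status of $P$ we define a cone $K$ whose last coordinate is $t$, a barrier $F$ for $K$, and a linear map $\Pi$ into a normed space $V$. Each conic variable ranges over the span of its cone. The barrier parameters of $C_X$ and $C_Y$ are $\vartheta_X$ and $\vartheta_Y$.

### 3.1 The construction when P is consistent

Let
$$K=\{z=(y,q,t):\ y\in C_Y^*,\ q\in C_X^*,\ \|A^Ty-q\|_*\le t,\ b^Ty\le t\}.$$
Put $V=Y^*$ and $\Pi z=y$.

### 3.2 The construction when P is not consistent

Let
$$K=\{z=(x,r,w,t):\ x\in C_X,\ w\in C_Y,\ \|br-Ax-w\|\le t,\ r\ge0\}.$$
Put $V=X\times\mathbb R$ and $\Pi z=(x,r)$. Give $V$ the norm $(\|x\|^2+r^2)^{1/2}$, which is $\kappa$-convex whenever the norm of $X$ is.

### 3.3 The programs

In both cases, let $F$ be the sum of barriers for the four constraints that define $K$. Its parameter is
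$$\vartheta=\vartheta_X+\vartheta_Y+\vartheta_0+1\ \ge2,$$
where $\vartheta_0$ is the parameter of a barrier for the epigraph of the norm in the third constraint. If that norm is Euclidean, then $\vartheta_0=2$ and $\vartheta=\vartheta_X+\vartheta_Y+3$. Define
$$G=\{z\in K:t=1\},\qquad R=\max_{z\in G}\|\Pi z\|.$$

By Lemma 2.1, $\rho(d)\|\Pi z\|\le t$ on $K$. The third constraint then bounds $q$ or $w$, so $G$ is compact and $K$ is pointed. Taking $t=1$ and small relative interior values of the other variables gives an interior point, so $K$ is regular. Lemma 2.1 also gives
$$\frac1{cR}\le\rho(d)\le\frac1R,\qquad\text{where } c=\begin{cases}1,&d\in\mathcal F,\\ \sqrt2,&d\notin\mathcal F.\end{cases}\tag{3.1}$$

It remains to estimate $R$. The first program trades centrality against a large value of $\|\Pi z\|$:

$P_\Phi(d)$:
$$\text{minimize }\ \Phi(z)=F(z)-\vartheta\ln\|\Pi z\|\qquad\text{s.t. } z\in\operatorname{ri}G,\ \Pi z\ne0 .$$

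A minimizer exists, because $G$ is compact and $\Phi$ tends to infinity at the boundary of its domain. The program is nonconvex, but we will not need its global minimum. Its role is to choose the objective of the second program:

$P_\ell(d,v)$:
$$\ell(v)=\max_{z\in G}|v^T\Pi z| .$$

This amounts to two convex programs, one for each sign.

**Theorem 3.1** *Suppose that $\rho(d)>0$ and that the norm of $V$ is $\kappa$-convex. Let $\hat z$ be any local minimizer of $P_\Phi(d)$, and let $v$ norm $\Pi\hat z$. Then*
$$\frac1{8c\kappa\sqrt\vartheta\;\ell(v)}\le\rho(d)\le\frac1{\ell(v)} .$$

For the standard cones, one convex program is enough. Suppose that both norms are Euclidean. Suppose also that $C_X$ and $C_Y$ are products of copies of $\mathbb R$, $\{0\}$, $\mathbb R_+$, second-order cones and semidefinite cones, with their usual barriers.

Then $K$ is defined by linear matrix inequalities $L_i(z)\succeq0$ and by constraints $\|M_jz\|_2\le\mu_j^Tz$. With $Q_j(z)=(\mu_j^Tz)^2-\|M_jz\|_2^2$, the barrier is
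$$F=-\sum_i\ln\det L_i-\sum_j\ln Q_j .$$
Let $L(z)$ be the block diagonal matrix made of the $L_i(z)$ and the arrow matrices of the second-order constraints. Thus $K=\{z:L(z)\succeq0\}$.

For a scalar- or matrix-valued quadratic form $Q$, let $Q[W]$ be the linear function of a symmetric matrix $W$ determined by $Q[zz^T]=Q(z)$. The following semidefinite program has polynomial size.

$P_s(d)$:
$$s(d)^2=\sup_W\ \|\Pi z\|^2[W]\qquad\text{s.t. } W\succeq0,\quad t^2[W]=1,\quad (L\otimes L)[W]\succeq0,\quad Q_j[W]\ge0\ \text{ for all } j .$$

**Theorem 3.2** *Suppose that $\rho(d)>0$, that both norms are Euclidean, and that the cones are products of the kind just described. Then*
$$\frac1{c\,s(d)}\le\rho(d)\le\frac{5\sqrt\vartheta}{s(d)} .$$

The proofs occupy the rest of this section.

Fix $z$ in the domain of $\Phi$. Put $a=\|\Pi z\|$, and let $v$ norm $\Pi z$. The function
$$f(z')=F(z')-\vartheta\ln(v^T\Pi z')$$
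is self-concordant. It satisfies $f\ge\Phi$ on its domain, and $f(z)=\Phi(z)$. For $h$ in the subspace $H=\{t=0\}$, define
$$u(h)=\frac{v^T\Pi h}{a},\qquad p(h)=\frac{\|\Pi h\|}{\kappa a},$$
$$g(h)=\nabla F(z)^Th-\vartheta u(h),\qquad |h|_z^2=\|h\|_z^2+\vartheta u(h)^2 .$$
The last two quantities are the first and second derivatives of $f$ at $z$ in the direction $h$.

Abbreviate $u=u(h)$ and $p=p(h)$. By (2.1), $\|\Pi(z+h)\|^2\ge a^2\left((1+u)^2+p^2-u^2\right)$. Hence, whenever the right side below is defined,
$$\Phi(z+h)\le f(z+h)-\frac\vartheta2\ln\left(1+\frac{p^2-u^2}{(1+u)^2}\right).\tag{3.2}$$

Call the pair $(z,v)$ *$(\lambda,\gamma)$-stationary* if
$$|g(h)|\le\lambda|h|_z\quad\text{and}\quad\sqrt\vartheta\,p(h)\le\gamma|h|_z\qquad\text{for all }h\in H .$$

**Lemma 3.1** *If $(z,v)$ is $(\lambda,\gamma)$-stationary and $\lambda<1$, then*
$$\ell(v)\le R\le\left(1+\frac{3\gamma\kappa(\sqrt\vartheta+1)}{1-\lambda}\right)\ell(v).$$

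**Proof:** Write $\ell=\ell(v)$. Clearly $a\le\ell\le R$. Let $z'\in G$, and put $h=z'-z$ and $\sigma=-\nabla F(z)^Tz'$. By (B1) and (B2), $\sigma\ge0$ and
$$\|h\|_z^2=\|z'\|_z^2-2\sigma+\vartheta\le\sigma^2+\vartheta .$$
Therefore $|h|_z\le\sigma+\sqrt\vartheta(1+|u|)$. The first stationarity condition gives
$$\sigma=\vartheta-\nabla F(z)^Th=\vartheta-\vartheta u-g(h)\le\vartheta(1+|u|)+\lambda|h|_z .$$
Combining these two bounds,
$$(1-\lambda)|h|_z\le(\vartheta+\sqrt\vartheta)(1+|u|).$$
Moreover, $a(1+|u|)=a+|v^T\Pi z'-a|\le3\ell$. The second stationarity condition now gives
$$\|\Pi z'\|\le a+\kappa a\,p(h)\le\ell+\frac{\gamma\kappa a|h|_z}{\sqrt\vartheta}\le\ell+\frac{3\gamma\kappa(\sqrt\vartheta+1)}{1-\lambda}\,\ell .$$
Maximizing over $z'$ completes the proof. ∎

**Proof of Theorem 3.1:** Use the notation above with $z=\hat z$. Since $f\ge\Phi$ with equality at $\hat z$, the point $\hat z$ is a local minimizer of $f$ on $\hat z+H$. So $g=0$ on $H$.

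Apply (3.2) to $\epsilon h$ and let $\epsilon\to0$. This gives
$$0\le\Phi(\hat z+\epsilon h)-\Phi(\hat z)\le\frac{\epsilon^2}2\left(|h|_{\hat z}^2-\vartheta p(h)^2+\vartheta u(h)^2\right)+o(\epsilon^2).$$
Consequently
$$\vartheta p(h)^2\le\|h\|_{\hat z}^2+2\vartheta u(h)^2\le2|h|_{\hat z}^2 .\tag{3.3}$$
Thus $(\hat z,v)$ is $(0,\sqrt2)$-stationary. Because $\vartheta\ge2$ and $\kappa\ge1$, Lemma 3.1 gives $\ell(v)\le R\le8\kappa\sqrt\vartheta\,\ell(v)$. Now apply (3.1). ∎

**Proof of Theorem 3.2:** For $z\in G$ the matrix $zz^T$ is feasible, so $R\le s(d)$. By (3.1), it suffices to prove $s(d)\le5\sqrt\vartheta R$.

Let $W$ be feasible. The cone $K^*$ is the closure of the set of functionals $\operatorname{tr}(ZL(\cdot))$ with $Z\succeq0$. Pairing the Kronecker constraint with $Z\otimes Z'$ shows that
$$(\alpha\alpha')[W]\ge0\qquad\text{for all }\alpha,\alpha'\in K^* .\tag{3.4}$$
Applying this to $\eta t\pm\alpha$, for a linear functional $\alpha$ and a scalar $\eta$, we obtain
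$$|\alpha|\le\eta t\ \text{ on }K\quad\Longrightarrow\quad\alpha^2[W]\le\eta^2 .\tag{3.5}$$

Let $\hat z$ minimize $\Phi$, and put $\sigma(z)=-\nabla F(\hat z)^Tz$. We claim that
$$\|z\|_{\hat z}^2[W]\le\sigma^2[W].\tag{3.6}$$
The functional $\sigma$ is a sum of elements of $K^*$, one for each term of $F$. By (3.4), the cross terms of $\sigma^2[W]$ are nonnegative. So it is enough to check (3.6) for each term of $F$ separately.

- For $-\ln Q_j$, the difference $\sigma^2-\|z\|_{\hat z}^2$ equals $2Q_j(z)/Q_j(\hat z)$. This is nonnegative at $W$.
- For $-\ln\det L_i$, put $B(z)=L_i(\hat z)^{-1/2}L_i(z)L_i(\hat z)^{-1/2}$. The difference is
$$(\operatorname{tr}B)^2-\operatorname{tr}B^2=\operatorname{tr}\big((I-S)(B\otimes B)\big),$$
where $S$ exchanges the two tensor factors. This is nonnegative at $W$, because $I-S\succeq0$ and $(B\otimes B)[W]\succeq0$.

This proves (3.6).

Take $a$, $v$ and $u$ at the point $\hat z$. Put $h=z-t\hat z$, which lies in $H$ and is linear in $z$. From the definition of $u$, from $g(h)=0$, and from (B1),
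$$a\,u(h)=v^T\Pi z-at,\qquad a\sigma=\vartheta(2at-v^T\Pi z),\qquad\|h\|_{\hat z}^2=\|z\|_{\hat z}^2-2t\sigma+\vartheta t^2 .$$
Thus $|a\,u(h)|\le2Rt$ and $|a\sigma|\le3\vartheta Rt$ on $K$.

With $\kappa=1$, the first inequality in (3.3) is an inequality between quadratic forms in $z$. It therefore remains valid at $W\succeq0$. Using (3.4)–(3.6), we get
$$\vartheta\,\|\Pi h\|^2[W]\le a^2\left(\sigma^2[W]+\vartheta+2\vartheta\,u(h)^2[W]\right)\le(9\vartheta^2+9\vartheta)R^2 .$$
Finally, $\Pi z=t\,\Pi\hat z+\Pi h$. Since $W\succeq0$, the triangle inequality applies and gives
$$\left(\|\Pi z\|^2[W]\right)^{1/2}\le a+3\sqrt{\vartheta+1}\,R\le5\sqrt\vartheta\,R .\qquad∎$$

## 4 Bounds on the Work Needed to Estimate $\rho(d)$

Lemma 3.1 asks only for stationarity to constant accuracy, and this can be reached quickly. The algorithm is given the following.

- It knows the status of $P$ and a number $\Lambda\ge\|d\|$.
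- It can evaluate gradients and Hessians of the barriers, as well as norming functionals in $V$.
- For each of the two cones $C$ in the definition of $K$, it has a unit vector $e_C$. The ball of radius $\delta\in(0,1]$ about $e_C$, taken in the span of $C$, lies in $C$. If $C=\{0\}$, then $e_C=0$.
- It has a routine that maximizes the norm of $V$ over a centered ellipsoid to within a factor $\chi\ge1$. For a Euclidean norm, a leading eigenvector does this with $\chi=1$.

**Theorem 4.1** *Suppose that $\rho(d)>0$ and that the norm of $V$ is $\kappa$-convex. With the inputs above, a deterministic algorithm finds $\hat\rho$ such that*
$$\rho(d)\le\hat\rho\le64c\chi\kappa\sqrt\vartheta\;\rho(d).$$
*It takes $O\big(\vartheta\ln(8\Lambda/(\delta\rho(d)))\big)$ iterations. Each iteration solves one Newton system and calls the ellipsoid routine at most once.*

When $\Lambda=O(\|d\|)$, the iteration count is $O(\vartheta\ln(2\mathcal C(d)/\delta))$. The widths of the cones enter only through this logarithm.

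We next show that the order $\sqrt\vartheta$ cannot be improved in this generality. A *barrier oracle* accepts a point of $X$ or of $X^*$, and reports whether it is interior to $C_X$ or to $C_X^*$. If it is, the oracle returns the value and derivatives there of the barrier or of its conjugate.

**Theorem 4.2** *Let $\theta>8$. Let $X=\mathbb R^{m+1}$ and $Y=\mathbb R^m$ have Euclidean norms, and let $C_Y=\{0\}$. There are fixed data $d$ and a family of regular cones $C_X$, each with a $9600\,\theta$-barrier, with the following properties.*

*(i) For every cone in the family, $P$ is consistent and $\mathcal C(d)\le\sqrt\theta$.*

*(ii) Suppose that a randomized algorithm accesses $C_X$ only through at most $Q$ calls to the barrier oracle. Suppose that for every cone in the family, with probability at least $2/3$, it returns $\hat\rho$ with*
$$\rho(d)\le\hat\rho<\sqrt{\theta/8}\;\rho(d).$$
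*Then $Q\ge\frac13\exp(m/(2\theta))$.*

For example, $Q\ge\frac13\exp(\sqrt m/2)$ whenever $m\ge\theta^2$. This is an oracle bound, so it does not exclude better factors for particular explicit cones.

**Proof of Theorem 4.1:** Put $M=8\Lambda/(\delta\rho(d))\ge8$. This number is used only in the analysis.

*The starting point.* According to whether $P$ is consistent or not, let
$$z_0=\left(\frac{e_{C_Y^*}}{4\Lambda},\frac{e_{C_X^*}}4,1\right)\qquad\text{or}\qquad z_0=\left(\frac{e_{C_X}}{8\Lambda},\frac1{8\Lambda},\frac{e_{C_Y}}4,1\right).$$
The residual in the norm constraint has norm at most $1/2$ at $z_0$, and $z_0$ lies in the domain of $\Phi$. We claim that
$$Mz_0-z\in K\quad\text{for all }z\in G,\qquad\text{and}\qquad R\le M\|\Pi z_0\| .\tag{4.1}$$

On $G$, the quantity $\|y\|_*$, respectively $\|x\|+r$, is at most $1/\rho(d)=M\delta/(8\Lambda)$. The norm of $q$, respectively $w$, is at most $1+\Lambda/\rho(d)\le M\delta/4$. Hence $Mz_0-z$ satisfies the two cone constraints, and also $r\ge0$ in the inconsistent case.

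The last coordinate of $Mz_0-z$ is $M-1$, while its residual has norm at most $M/2+1\le M-1$. In the consistent case, its value of $b^Ty$ is at most $M/4+M/8\le M-1$. Finally, $R\le1/\rho(d)\le M/(8\Lambda)\le M\|\Pi z_0\|$. This proves (4.1).

By (4.1) and (B2), $F(z)\ge F(Mz_0)=F(z_0)-\vartheta\ln M$ on $\operatorname{ri}G$. Therefore
$$\Phi(z_0)-\min\Phi\le2\vartheta\ln M .\tag{4.2}$$

*The iteration.* At the current point $z$, choose $v$ norming $\Pi z$, and use the notation of Section 3.

1. Minimize $g(h)$ over $h\in H$ with $|h|_z=1$. This is a Newton system. If $g(h)<-1/2$, move to $z+h/2$ and begin a new iteration.
2. Otherwise find $h\in H$ with $|h|_z=1$ that maximizes $\|\Pi h\|$ to within the factor $\chi$. Choose its sign so that $g(h)\le0$. If $\sqrt\vartheta\,p(h)>3$, move to $z+h/2$ and begin a new iteration.
3. Otherwise stop.

By (B3), both moves stay in the domain of $f$, and hence in that of $\Phi$. Since $\Phi\le f$, a move in step 1 lowers $\Phi$ by at least $1/4-1/5=1/20$.

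For a move in step 2, we have $u(h)^2\le1/\vartheta$. Thus
$$p(h/2)^2-u(h/2)^2\ge\frac2\vartheta,\qquad(1+u(h/2))^2\le\frac94 .$$
By (3.2) and (B3), this move lowers $\Phi$ by at least
$$\frac\vartheta2\ln\left(1+\frac8{9\vartheta}\right)-\frac15\ \ge\ \frac12\ln\frac{17}9-\frac15\ >\ \frac1{20}.$$
By (4.2), the iteration stops after at most $40\vartheta\ln M$ moves.

*The estimate.* The final pair $(z,v)$ is $(1/2,3\chi)$-stationary. Lemma 3.1 therefore gives $R\le32\chi\kappa\sqrt\vartheta\,\ell(v)$.

By (4.1), fact (B4) applies at $z_0$ with $s=1/(M-1)$. Apply it to the two objectives $\pm v^T\Pi z$, whose range on $G$ is at most $2\ell(v)$. After $O(\sqrt\vartheta\ln(\vartheta M))$ Newton steps, which is $O(\vartheta\ln M)$, we have $\tilde z\in G$ with $\|\Pi\tilde z\|\ge\ell(v)/2$. By (3.1), the number $\hat\rho=1/\|\Pi\tilde z\|$ satisfies the stated bounds. ∎

**Remark 4.1** Applying the construction of Lemma 2.1 to $\tilde z$ gives, for any $\epsilon>0$, an explicit perturbation of size at most $\hat\rho+\epsilon$ that changes the status of $P$.

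**Proof of Theorem 4.2:** *The cones.* Let $\varphi(s)=0$ for $s\le0$, and let $\varphi(s)=\sum_{j\ge4}s^j/j$ for $0\le s<1$. This function is convex and of class $C^3$, and it tends to infinity at $1$. On $[0,1)$,
$$\varphi'=\frac{s^3}{1-s},\qquad\varphi''=\frac{3s^2-2s^3}{(1-s)^2}=\frac1{(1-s)^2}-1-2s,\qquad\varphi'''=\frac2{(1-s)^3}-2 .$$
Hence $(\varphi')^2\le\varphi''$ and $|\varphi'''|\le2(\varphi''+3)^{3/2}$ throughout its domain.

For a unit vector $e\in\mathbb R^m$, put
$$f_0(\xi)=-2\theta\ln(1-\|\xi\|^2),\qquad f_e(\xi)=f_0(\xi)+\varphi(\sqrt\theta\,e^T\xi-1).$$
Their domains are the interiors of the unit ball $S_0$ and of $S_e=\{\xi\in S_0:e^T\xi\le2/\sqrt\theta\}$. The function $f_0$ is a self-concordant barrier with parameter $2\theta$, and $\nabla^2f_0\succeq4\theta I$.

Fix a direction $h$. Put $\eta=\sqrt\theta\,e^Th$, $\alpha=D^2f_0[h,h]$ and $\alpha'=\varphi''\eta^2$. Then $\alpha\ge4\eta^2$ and $D^2f_e[h,h]=\alpha+\alpha'$. The bounds on $\varphi$ give
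$$|D^3f_e[h,h,h]|\le4(\alpha+\alpha')^{3/2},\qquad (Df_e[h])^2\le\left(\sqrt{2\theta\alpha}+\sqrt{\alpha'}\right)^2\le(2\theta+1)(\alpha+\alpha').$$
So $4f_0$ and $4f_e$ are self-concordant barriers with parameter $12\theta$.

By [12, Proposition 5.1.4], if $f$ is a self-concordant barrier with parameter $\nu$ for $S$, then $400\,(f(\xi/\tau)-2\nu\ln\tau)$ is an $800\nu$-barrier for the closed cone generated by $S\times\{1\}$. Apply this to $4f_0$ and $4f_e$ with $\nu=12\theta$. We obtain regular cones $C_0$ and $C_e\subset C_0$, with $9600\theta$-barriers $F_0$ and $F_e$. These barriers agree on the part of $\operatorname{int}C_0$ where $e^T\xi<\tau/\sqrt\theta$. The family consists of $C_0$ and all the $C_e$.

*The data.* Let $A(\xi,\tau)=\xi$ and $b=0$. Then $P$ is consistent and $\|d\|=1$. By Lemma 2.1 and the dual formula for the distance to a cone,
$$\rho(d)=\min_{\|y\|=1}\ \max\{-y^T\xi:\ (\xi,\tau)\in C_X,\ \|(\xi,\tau)\|\le1\}.$$
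For $C_0$ this equals $1/\sqrt2$. For $C_e$ it is at most $2/\sqrt\theta$, as the choice $y=-e$ shows. It is at least $\sqrt{2/\theta}$, because $S_e$ contains the ball of radius $2/\sqrt\theta$ about the origin. This proves (i). It also shows that a correct output satisfies $\hat\rho\ge1/\sqrt2$ for $C_0$, and $\hat\rho<1/\sqrt2$ for every $C_e$.

*The queries.* To each query we assign a test point $\xi\in S_0$ that does not depend on $e$. It is chosen so that the answers for $C_0$ and $C_e$ coincide whenever $e^T\xi<1/\sqrt\theta$.

- A primal query outside $\operatorname{int}C_0$ is also outside $\operatorname{int}C_e$. Take $\xi=0$.
- For a primal query $(\xi',\tau)\in\operatorname{int}C_0$, take $\xi=\xi'/\tau$.
- A dual query in $\operatorname{int}C_0^*$ equals $-\nabla F_0(\xi',\tau)$ for a unique point $(\xi',\tau)$. Take $\xi=\xi'/\tau$. If the barriers agree near this point, their conjugates agree near the query, because $\nabla F_0$ is a local diffeomorphism.
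- A dual query outside $\operatorname{int}C_0^*$ is nonpositive at some $(\xi,1)\in C_0$. Take this $\xi$. If $(\xi,1)\in C_e$, the query is also outside $\operatorname{int}C_e^*$.

Draw $e$ uniformly from the unit sphere. For a fixed $\xi\in S_0$, the event $e^T\xi\ge1/\sqrt\theta$ has probability at most $\exp(-m/(2\theta))$, by the spherical cap bound [2, Lemma 2.2].

Run the algorithm on $C_0$ and on $C_e$ with the same random choices. The test points of the first run are independent of $e$. Hence the two runs differ with probability at most $Q\exp(-m/(2\theta))$. The output is below $1/\sqrt2$ with probability at most $1/3$ in the first run, and at least $2/3$ in the second. This proves (ii). ∎

## 5 Synthesis of Results

We now return to the three cases of [6]. Let the norms be Euclidean and let $\rho(d)>0$. Then Theorem 3.1 has factor $8c\sqrt\vartheta$ for either status of $P$, and Theorem 4.1 attains the same order.

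### 5.1 Case 1: $C_X$ and $C_Y$ are both regular

Here $\vartheta=\vartheta_X+\vartheta_Y+3$. Taking the better of our estimate and that of [6] gives the factor
$$\min\{1/\beta^*,\,8\sqrt\vartheta\}\ \text{ if }d\in\mathcal F,\qquad\min\{1/\beta,\,8\sqrt{2\vartheta}\}\ \text{ if }d\notin\mathcal F .$$
For the standard self-dual cones with their usual inner products, the first term is the smaller one. An invertible linear change of the cones can make the first term arbitrarily large, but it leaves the second unchanged.

### 5.2 Case 2: $C_X$ is regular and $C_Y=\{0\}$

Here $\vartheta=\vartheta_X+3$, however many equations there are. For the semidefinite cone we obtain the following.

**Corollary 5.1** *Let $C_X$ be the $k\times k$ semidefinite cone with the Frobenius norm, so that $\beta=1/\sqrt k$. Let $Y$ be Euclidean and $C_Y=\{0\}$. If $d\in\mathcal F$ and $\rho(d)>0$, then $\tilde s(d)=5\sqrt{k+3}/s(d)$ satisfies*
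$$\frac\beta{10}\,\tilde s(d)\le\rho(d)\le\tilde s(d).$$

**Proof:** Apply Theorem 3.2 with $c=1$ and $\vartheta=k+3\le4k$. ∎

Thus one semidefinite program achieves, up to the constant 10, the accuracy that [6, Theorem 5.3] obtains from the global optimum of a nonconvex program.

### 5.3 Case 3: $C_X=X$ and $C_Y$ is regular

Here $\vartheta=\vartheta_Y+3$, however many variables there are. For an inconsistent $k\times k$ linear matrix inequality, Theorem 3.2 gives the factor $5\sqrt{2(k+3)}\le15/\beta^*$. In the same way, this replaces the nonconvex programs of [6, Theorem 5.6] by one semidefinite program.

**Remark 5.1** Suppose that $P$ is consistent, that $X$ is Euclidean, and that $Y$ has the $\ell_p$ norm with $2\le p<\infty$. Then $\kappa=\sqrt{p-1}$, so the factor is $O(\sqrt{p\vartheta})$. Nesterov's semidefinite relaxation with randomized rounding [11] supplies the ellipsoid routine, with $\chi=2$ and high probability.

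For $p=\infty$, keep $G$ and replace the $\ell_1$ norm on $V$ by the dual of the $\ell_{p'}$ norm, where $p'=\max\{2,\ln m\}$. This changes $R$ by at most a constant factor. The proof of Theorem 3.1 then gives the factor $O(\sqrt{\vartheta\ln(2m)})$.

## References

[1] K. M. Anstreicher, *Kronecker product constraints with an application to the two-trust-region subproblem*, SIAM J. Optim. 27 (2017).

[2] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997.

[3] K. Ball, E. A. Carlen and E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. 115 (1994).

[4] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits, *Deterministic and randomized polynomial-time approximation of radii*, Mathematika 48 (2001).

[5] M. A. Erdogdu, A. Ozdaglar, P. A. Parrilo and N. D. Vanli, *Convergence rate of block-coordinate maximization Burer–Monteiro method for solving large SDPs*, arXiv:1807.04428.

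[6] R. M. Freund and J. R. Vera, *Some characterizations and properties of the "distance to ill-posedness" and the condition measure of a conic linear system*, October 1995; revised version in Math. Program. 86 (1999), 225–260. Theorem numbers refer to the 1995 version.

[7] R. M. Freund and J. R. Vera, *On the complexity of computing estimates of condition measures of a conic linear system*, Math. Oper. Res. 28 (2003).

[8] M. Fu, Z.-Q. Luo and Y. Ye, *Approximation algorithms for quadratic programming*, J. Comb. Optim. 2 (1998).

[9] C. He and Z. Lu, *A Newton-CG based barrier method for finding a second-order stationary point of nonconvex conic optimization with complexity guarantees*, arXiv:2207.05697.

[10] A. Juditsky and A. Nemirovski, *Near-optimality of linear recovery from indirect observations*, arXiv:1704.00835.

[11] Yu. Nesterov, *Global quadratic optimization via conic relaxation*, CORE Discussion Paper, 1998.

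[12] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[13] J. Peña, *Computing the distance to infeasibility: theoretical and practical issues*, technical report, Cornell University, 1998.

[14] J. Renegar, *Linear programming, complexity theory and elementary functional analysis*, Math. Program. 70 (1995).

[15] J. Renegar, *A Mathematical View of Interior-Point Methods in Convex Optimization*, SIAM, 2001.

[16] Y. Ye, *On the complexity of approximating a KKT point of quadratic programming*, Math. Program. 80 (1998).

[17] *Improving the lower bound on the barrier parameter*, arXiv:2612.13010, 2026.
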